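# A Square-Root Law for Mutation-Based Evaluation and Selection on Smooth Stochastic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** LUCIE uses a bandit rule to decide which individuals of an evolutionary algorithm to re-evaluate and to keep. We determine how much any such rule can achieve when variation is unbiased mutation on $\{0,1\}^N$. We consider $\sigma$-smooth problems. These include every function that changes by at most 1 per bit flip and is observed under Gaussian noise of variance $\sigma^2$.

Let a target occupy a fraction $e^{-I}$ of the search space, with $I\ge100\ln(N(1+\sigma))$. On every such problem, every method needs $\Omega(I+\sigma^2I^2/N)$ expected evaluations to reach it. Above this threshold, the attainable $I$ therefore grows at most as the square root of the budget. For $1\le\sigma\le e^{\sqrt N}$, very small targets cost a further logarithmic factor, and OneMax attains the resulting bound up to a constant factor at every such density.

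## 1 NOTATIONS

Let $N\ge5$. On $\{0,1\}^N$, we write $d$ for the Hamming distance, $\oplus$ for addition modulo 2, $\bar x$ for the complement of $x$, and $|x|$ for its number of ones (OneMax). Norms and inner products refer to the uniform measure $\pi$. We set

$$S_k\overset{\text{def}}{=}\{a:|a|=k\},\qquad P_kg(x)\overset{\text{def}}{=}\frac1{|S_k|}\sum_{a\in S_k}g(x\oplus a).$$

A *stochastic problem* assigns to each $x$ a law $\nu_x$ on $\mathbb R$. Evaluating $x$ returns a fresh sample of $\nu_x$. For $\sigma>0$, the problem is *$\sigma$-smooth* if

$$\mathrm{KL}(\nu_x\,\|\,\nu_y)\le\frac{d(x,y)^2}{2\sigma^2}\qquad\text{for all }x,y. \tag{1}$$

Three examples are the following.

- The evaluation is $f(x)+\mathcal N(0,\sigma^2)$, where $f$ changes by at most 1 per bit flip.
- The evaluation is Bernoulli with mean $f(x)\in[1/4,3/4]$, where $f$ changes by at most $\rho$ per bit flip. Here $\sigma=1/(4\rho)$.
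- An arbitrary function is evaluated after each bit is flipped independently with probability $1/2-\rho$, where $0<\rho\le1/4$. Here $\sigma=1/(7\rho)$.

The last two follow from $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ and data processing.

A *method* creates and evaluates one individual $X_t$ at each step $t=1,2,\dots$ It has two options:

1. Draw a *mask* $a_t$ uniformly from the cube and set $X_t=a_t$.
2. Choose an earlier individual $x$ as parent and a strength $k\in\{0,\dots,N\}$, draw $a_t$ uniformly from $S_k$, and set $X_t=x\oplus a_t$.

Each choice is drawn from a law that depends on the earlier choices and observed values. The method may be designed for the problem and the target, but it does not read the bit strings.

This is the unary unbiased model of [11], in the form given in [3]. A re-evaluation is a step of strength 0, and standard bit mutation is a step of binomial strength. The model thus contains $(\mu+\lambda)$ LUCIE [9] with standard bit mutation, including its reuse of samples between generations. It also allows any other resampling rule, selection rule, archive, or control of the mutation rate.

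A *target* is a nonempty set $A\subseteq\{0,1\}^N$. Its hitting time, counted in evaluations, is

$$T_A\overset{\text{def}}{=}\min\{t:X_t\in A\}.$$

All implicit constants are absolute.

## 2 RESULTS

Lecarpentier, Templier, Rachelson and Wilson [9] bound the cost of one generation of LUCIE and give an $O(N\ln N)$ bound on its number of generations on stochastic OneMax. We ask how small the cost of a whole run can be when their rule is replaced by any other.

**Theorem 2.1.** *For every $\sigma$-smooth problem, every method, and every target with $\pi(A)\le e^{-I}$, where $I>0$,*

$$\mathbb P\left(T_A\le\max\left\{\frac I{12},\frac{\sigma^2I^2}{512N}\right\}\right)\le2N(1+\sigma^2)^2e^{-I/16}. \tag{2}$$

**Theorem 2.2.** *There is a constant $c>0$ such that, for every $\sigma$-smooth problem, every method, and every target with $L\overset{\text{def}}{=}\ln(|A|N(1+\sigma))\le cN$,*

$$\mathbb P\left(T_A\le2^{-13}\sigma^2N\ln(N/L)\right)\le e^{-L}. \tag{3}$$

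Together, these bounds have the optimal order. Let $T^*(N,\sigma,I)$ be the infimum of $\mathbb ET_A$ over all $\sigma$-smooth problems, all targets with $\pi(A)\le e^{-I}$, and all methods.

**Theorem 2.3.** *If $1\le\sigma\le e^{\sqrt N}$ and $100\ln(N(1+\sigma))\le I\le N\ln2$, then*

$$T^*(N,\sigma,I)=\Theta\left(I+\frac{\sigma^2I^2}{N}\,\ln\frac{eN}{1+N\ln2-I}\right). \tag{4}$$

*This order is attained on OneMax with Gaussian noise, with a Hamming ball around the optimum as target, by methods tuned to $\sigma$ and $I$.*

**Consequences for LUCIE.** For $1\le\sigma\le e^{\sqrt N}$, no method finds the unique optimum of a $\sigma$-smooth problem in $o(\sigma^2N\ln N)$ expected evaluations. A run of $O(N\ln N)$ generations must therefore average $\Omega(\sigma^2)$ evaluations per generation, however it reuses samples.

Intermediate targets leave much more room. Let $f$ be any function that changes by at most 1 per bit flip, observed under Gaussian noise. By McDiarmid's inequality, the set $\{f\ge\mathbb E_\pi f+z\}$ has density at most $e^{-2z^2/N}$. If $z^2\ge50N\ln(N(1+\sigma))$, reaching it takes

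$$\Omega\left(z^2/N+\sigma^2z^4/N^3\right)$$

expected evaluations. Lemma 5.1 attains this on OneMax for $z\le N/32$. In comparison, a one-bit climber that spends order $\sigma^2$ evaluations on each selection pays $\Omega(\sigma^2z)$. For such $z$ and $\sigma\ge N/z$, the cost $\sigma^2z$ can be reduced by a factor of order $(N/z)^3$, and by no more.

**Earlier work.** Without noise, Lehre and Witt [11] prove that a unique optimum requires $\Omega(N\ln N)$ evaluations in this model. Lehre and Sudholt [10] add tail bounds and allow targets of size $\exp(o(N^\delta/\ln N))$ for fixed $\delta<1$. On smooth problems with $1\le\sigma\le e^{\sqrt N}$, Theorem 2.2 raises this order by a factor $\sigma^2$.

The noisy lower bounds of [4, 6] concern particular algorithms without adaptive resampling. On the other side, resampling simulates a noiseless run of length $T$ with $O(\sigma^2T\ln T)$ evaluations [1]. We know of no published bound of the form (2) or (3) for arbitrary smooth problems, targets and resampling rules.

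**Scope.** Some condition relating $I$ to $\ln\sigma$ is necessary, because random sampling takes $1/\pi(A)$ expected evaluations at every noise level. The restriction to mutation is also necessary: for $\sigma^2\ge N$, voting solves noisy OneMax in $O(\sigma^2\ln N)$ evaluations [12]. Equation 4 describes the easiest smooth problems, and others can be much harder. We do not determine its leading constant.

## 3 PROOF OF THEOREM 2.1

**Claim:** On a $\sigma$-smooth problem, Equation 2 holds for every method and every target of density at most $e^{-I}$.

As in Witt's family tree technique [14], we follow one line of ancestors. As in the bandit lower bounds of Garivier, Ménard and Stoltz [5], we apply a change of measure to a share of the evaluations. The difference is that we follow the individual evaluated at an independent geometric time. The information gathered about a mutation is then controlled by the probability that this mutation lies on the line. This bounds the bias of each mutation on the line, whatever the size of the population.

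The proof uses four lemmas. The first two turn this observation into a drift theorem, and the other two supply its potential function.

Fix $M>0$ and let $\alpha\overset{\text{def}}{=}\sqrt M/\sigma$. Let $\tau\ge1$ be independent of the run, with $\mathbb P(\tau>s)=(M/(M+1))^s$. Then

$$\mathbb E\tau=M+1,\qquad\mathbb P(\tau>s)=M\,\mathbb P(\tau=s)\quad(s\ge1). \tag{5}$$

Write $s\succeq t$ if $s=t$ or individual $s$ descends from individual $t$. Let $\mathcal H_t$ be the full history, bit strings included, up to and including the choice made at step $t$, but before $a_t$ is drawn. Define

$$R_t(a)\overset{\text{def}}{=}\mathbb P(\tau\succeq t\mid\mathcal H_t,\ a_t=a)\ \ge\ \mathbb P(\tau=t)>0.$$

For use in Section 4, Lemmas 3.1 and 3.2 allow a finite *initial population* of fixed strings that can serve as parents.

**Lemma 3.1.** *For any two masks $a,b$ that are possible at step $t$,*

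$$\frac{R_t(a)}{R_t(b)}\le\min\left\{e^{\alpha d(a,b)},\ 2+\alpha^2d(a,b)^2\right\}. \tag{6}$$

*Proof.* Fix $\mathcal H_t$, assume $a\ne b$, and put $q=\alpha^2d(a,b)^2/2$. Consider the record consisting of $\tau$, the values observed at steps $t\le s<\tau$, and the choices and masks of steps $t<s\le\tau$. This record determines whether $\tau\succeq t$. Let $Q_a$ and $Q_b$ be its laws given $a_t=a$ and $a_t=b$.

Given the same partial record, the next choice and mask have the same law in both cases. The string $X_s$ is the same in both cases unless $s\succeq t$, and then its two versions differ by $a\oplus b$. We apply the chain rule for each value of $\tau$:

$$\begin{aligned}
\mathrm{KL}(Q_b\|Q_a)&\le\frac{d(a,b)^2}{2\sigma^2}\sum_{s\ge t}\mathbb P(\tau>s)\,\mathbb P(s\succeq t\mid\mathcal H_t,a_t=b)&&\text{(from 1)}\\
&=q\,R_t(b).&&\text{(from 5)}
\end{aligned}$$

Every bounded $\varphi$ satisfies $\mathrm{KL}(Q_b\|Q_a)\ge\mathbb E_{Q_b}\varphi-\ln\mathbb E_{Q_a}e^\varphi$. Taking $\varphi=-\kappa\mathbf 1(\tau\succeq t)$ with $\kappa>0$, and using $-\ln(1-u)\ge u$, we get

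$$qR_t(b)\ge-\kappa R_t(b)+(1-e^{-\kappa})R_t(a).$$

Hence $R_t(a)\le e^\kappa R_t(b)$ whenever $q\le e^\kappa-1-\kappa$. This condition holds for $\kappa=\sqrt{2q}$. It also holds for $\kappa=\ln(2+2q)$, since $\ln(2+2q)\le1+q$. □

We call a *tilt* a positive function $r$, on some $S_k$ or on the cube, that has uniform average 1 and whose ratios $r(a)/r(b)$ obey the bound in Equation 6.

**Lemma 3.2.** *Let $W\ge\mathbf 1_A$ be a function on the cube and let $\zeta>0$. Assume that*

1. *$\mathbb E_{a\in S_k}[r(a)W(x\oplus a)]\le W(x)+\zeta$ for all $x$, all $k$ and all tilts $r$ on $S_k$;*
2. *$\mathbb E_\pi[rW]\le\zeta$ for all tilts $r$ on the cube;*
3. *$W\le\zeta$ on the initial population, if there is one.*

*Then $\mathbb P(T_A\le T)\le2(M+1)^2e^{T/M}\zeta$ for all $T>0$. If $W(\bar x)=W(x)$ for all $x$, it is enough to check condition 1 for $1\le k\le N/2$.*

*Proof.* Let $\Delta_t$ be $W(X_t)$ minus the value of $W$ at its parent, with $\Delta_t=W(X_t)$ if there is no parent. Summing along the ancestors of $\tau$ gives

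$$W(X_\tau)\le\zeta+\sum_{t\ge1}\mathbf 1(\tau\succeq t)\Delta_t.$$

The terms are bounded and at most $\tau$ of them are nonzero, so we may take expectations term by term. By Lemma 3.1, $R_t/\mathbb P(\tau\succeq t\mid\mathcal H_t)$ is a tilt. Conditions 1 and 2 therefore yield

$$\mathbb E[\mathbf 1(\tau\succeq t)\Delta_t\mid\mathcal H_t]\le\zeta\,\mathbb P(\tau\succeq t\mid\mathcal H_t).$$

It follows that $\mathbb EW(X_\tau)\le\zeta(1+\mathbb E\tau)\le2(M+1)\zeta$.

For $t\le T$ we have $\mathbb P(\tau=t)\ge e^{-T/M}/(M+1)$. By independence,

$$\mathbb EW(X_\tau)\ge\mathbb P(\tau=T_A\le T)\ge\frac{e^{-T/M}}{M+1}\,\mathbb P(T_A\le T),$$

which proves the bound.

For the last statement, the case $k=0$ is trivial. The map $a\mapsto\bar a$ is an isometry from $S_k$ to $S_{N-k}$, and it leaves $W(x\oplus a)$ unchanged. □

**Lemma 3.3.** *A tilt on $S_k$ satisfies $\mathbb Er^2\le e^{2\alpha^2k}$. A tilt on the cube satisfies $\mathbb Er^2\le e^{\alpha^2N/2}$.*

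*Proof.* Reveal the $k$ positions of the mask in random order. Given two possible values of the next position, exchanging them couples the two completions so that the final masks are at distance at most 2. As $\ln r$ is $\alpha$-Lipschitz, each increment of its Doob martingale has conditional range at most $2\alpha$. Hoeffding's lemma gives

$$\mathbb Ee^{2(\ln r-\mathbb E\ln r)}\le e^{2\alpha^2k},$$

and $\mathbb E\ln r\le0$ by Jensen's inequality. On the cube, there are $N$ increments of range at most $\alpha$. □

The potential must work for a target of any shape. To build it, we use Gross's logarithmic Sobolev inequality [8]: for every nonzero real function $g$ on the cube,

$$\mathbb E_\pi\left[g^2\ln\frac{g^2}{\|g\|^2}\right]\le N\langle g,g-P_1g\rangle.$$

We need the following standard consequence (see [7]). If $g$ is supported on $U$, the left side is at least $\|g\|^2\ln(1/\pi(U))$ by Jensen's inequality. Since $P_1$ is symmetric and $|\langle g,P_1g\rangle|\le\langle|g|,P_1|g|\rangle$, this bounds the norm of $P_1$ restricted to $U$:

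$$\|\mathbf 1_UP_1g\|\le\left(1-\frac{\ln(1/\pi(U))}N\right)\|g\|\qquad\text{for all $g$ supported on $U$.} \tag{7}$$

**Lemma 3.4.** *Let $A$ be a target with $\pi(A)\le e^{-I}$, where $I\ge16\ln N$. Put $\gamma=I/(8N)$ and $\zeta=Ne^{-3I/32}$. There is a function $h\ge\mathbf 1_A$, invariant under complementation, such that*

$$\|h\|\le Ne^{-I/2}\qquad\text{and}\qquad P_kh\le e^{-\gamma k}(h+\zeta^2)\quad\text{for }0\le k\le N/2.$$

*Proof.* We first treat single flips and then extend to every strength.

*Single flips.* Let $B=A\cup\{\bar x:x\in A\}$ and $\eta=e^{-I/4}$. Define

$$h_0=0,\qquad h_{m+1}=\max\{\mathbf 1_B,\ e^\gamma P_1h_m-\eta\}.$$

These functions are invariant under complementation and nondecreasing in $m$. We show by induction that $\|h_m\|\le Ne^{-I/2}$.

Let $U$ be the support of $h_{m+1}$, which contains that of $h_m$. Since $A$ is nonempty, $I\le N\ln2$, so $e^{2\gamma}\le2$. By Markov's inequality and $e^{I/4}\ge N^4$,

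$$\pi(U)\le2e^{-I}+\frac{e^{2\gamma}\|h_m\|^2}{\eta^2}\le4N^2e^{-I/2}\le e^{-I/4}.$$

The factor in Equation 7 is thus at most $1-2\gamma\le e^{-2\gamma}$, and

$$\begin{aligned}
\|h_{m+1}\|&\le\|\mathbf 1_B\|+e^\gamma\|\mathbf 1_UP_1h_m\|\\
&\le(\sqrt2+Ne^{-\gamma})e^{-I/2}&&\text{(from 7)}\\
&\le Ne^{-I/2}.&&\text{(as $N(1-e^{-\gamma})\ge I/16\ge\ln5>\sqrt2$)}
\end{aligned}$$

The limit $h$ obeys the same norm bound. It satisfies $h\ge\mathbf 1_B$ and

$$P_1h\le e^{-\gamma}(h+\eta). \tag{8}$$

*Strength $k\le N/2$.* Let $(Z_j)$ start at $x$ and flip one uniformly chosen bit per step. Put $D_j=d(Z_j,x)$, and let $\theta$ be the first time that $D_j=k$. Then $\theta\ge k$, and $Z_\theta$ is uniform on $x\oplus S_k$ by symmetry. Before $\theta$, the expected increment of $D_j^2$ is $1+2D_j(1-2D_j/N)\ge1$. Hence $\mathbb E\theta\le k^2$.

By Equation 8, the process $e^{\gamma\min(j,k)}h(Z_j)-j\eta e^{\gamma k}$ is a supermartingale with bounded increments. Optional stopping gives

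$$e^{\gamma k}P_kh(x)\le h(x)+k^2\eta e^{\gamma k}\le h(x)+N^2e^{-I/4+I/16}=h(x)+\zeta^2.\qquad\square$$

Theorem 2.1 now follows from these lemmas.

*Proof.* We may assume $I\ge16\ln N$, since otherwise the right side of Equation 2 exceeds 1. Take $h,\gamma,\zeta$ from Lemma 3.4 and set

$$W=\sqrt h,\qquad M=\frac{\sigma^2I}{16N}\le\sigma^2,\qquad\text{so that}\quad\alpha^2=\frac\gamma2.$$

For $k\le N/2$ and a tilt $r$ on $S_k$,

$$\begin{aligned}
\mathbb E[r(a)W(x\oplus a)]&\le e^{\alpha^2k}\sqrt{P_kh(x)}&&\text{(Cauchy–Schwarz, Lemma 3.3)}\\
&\le\sqrt{h(x)+\zeta^2}\le W(x)+\zeta.&&\text{(Lemma 3.4)}
\end{aligned}$$

For a tilt on the cube, the same argument gives

$$\mathbb E_\pi[rW]\le e^{\alpha^2N/4}\sqrt{\|h\|}\le\sqrt N\,e^{I/64-I/4}\le\zeta.$$

Lemma 3.2, with $T=MI/32=\sigma^2I^2/(512N)$, yields

$$\mathbb P(T_A\le T)\le2N(1+\sigma^2)^2e^{-I/16}.$$

It remains to treat the term $I/12$. Let $m_t=\sum_{s\le t}\mathbb Eh(X_s)$. We have $\mathbb E_\pi h\le\zeta^2$ and, by invariance under complementation, $P_kh\le h+\zeta^2$ for every $k$. Therefore $m_{t+1}\le2m_t+\zeta^2$, and $m_t\le2^t\zeta^2$. Consequently,

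$$\mathbb P(T_A\le I/12)\le2^{I/12}N^2e^{-3I/16}\le N^2e^{-I/8}\le Ne^{-I/16}.\qquad\square$$

## 4 PROOF OF THEOREM 2.2

**Claim:** On a $\sigma$-smooth problem, Equation 3 holds for every method and every target with $L=\ln(|A|N(1+\sigma))\le cN$.

As in [10, 11], we track the distance to $B=A\cup\{\bar x:x\in A\}$, and Lemma 4.1 is a hypergeometric estimate of the kind used there. The factor $\sigma^2$ comes from the second bound in Equation 6. It shows that, near $B$, dividing the distance by four costs order $\sigma^2N$ evaluations.

**Lemma 4.1.** *Let $a$ be uniform on $S_k$, with $1\le k\le N/2$. For strings $x,y$, put $u=d(x,y)$, $u'=d(x\oplus a,y)$ and $i=\lceil k/2\rceil$. Then*

$$\mathbb E\left[2^{u-u'}\mathbf 1(u'\le u)\right]\le(16u/N)^i,\qquad\mathbb E\,2^{-u'}\le2^{-\min(u,N/4)}.$$

*Moreover, a uniform string $X$ satisfies $\mathbb E\,2^{-d(X,y)}\le2^{-N/4}$.*

*Proof.* Let $J$ count the flipped positions at which $x$ and $y$ differ, so that $u'=u+k-2J$. Any $j$ specified draws all fall on such positions with probability at most $(u/N)^j$. Hence

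$$\mathbb P(u'\le u)=\mathbb P(J\ge i)\le4^i(u/N)^i.$$

As $2^{u-u'}\le4^i$, the first bound follows.

Expanding $4^J$ as a product over the draws gives $\mathbb E4^J\le(1+3u/N)^k$. Thus

$$\mathbb E\,2^{-u'}\le2^{-u}\left(\frac12+\frac{3u}{2N}\right)^k.$$

For $u\le N/3$, this is at most $2^{-u}$. For $u>N/3$, it is at most

$$2^{-u}e^{\frac34(u-N/3)}\le2^{-N}e^{N/2}\le2^{-N/4}.$$

The expectation for a uniform string equals $(3/4)^N\le2^{-N/4}$. □

**Lemma 4.2.** *Let $100L\le K\le N/256$ and $T_0\overset{\text{def}}{=}2^{-12}\sigma^2N$. Suppose that every member of the initial population is at distance more than $2K$ from $B$. The probability of coming within distance $K$ of $B$ in at most $T_0$ steps is at most $e^{-10L}$.*

*Proof.* We apply Lemma 3.2 to the $K$-neighborhood of $B$, with

$$\alpha^2=2^{-11}\frac NK,\qquad M=\sigma^2\alpha^2,\qquad W(x)=\sum_{y\in B}2^{K-d(x,y)},\qquad\zeta=|B|N^32^{-K}.$$

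The function $W$ is invariant under complementation, and condition 3 holds.

Every tilt takes a value at most 1. By Equation 6, every tilt therefore satisfies $r\le2+\alpha^2N^2\le N^3$. On $S_k$, whose diameter is at most $2k$, it also satisfies $r\le2+16\alpha^2i^2$ with $i=\lceil k/2\rceil$.

Fix $1\le k\le N/2$ and $y\in B$, and use the notation of Lemma 4.1. Suppose first that $u\le2K$, and put $q=32K/N\le1/8$. Since $i^2q^i\le q$,

$$\mathbb E[r\,2^{u-u'}]\le\frac12+(2+16\alpha^2i^2)q^i\le\frac12+2q+16\alpha^2q\le1.$$

The term of $W$ indexed by $y$ thus does not increase in tilted mean. If instead $u>2K$, then $\mathbb E[r\,2^{K-u'}]\le N^32^{-K}$. This last bound also holds for a tilted uniform string. Summing over $y$ proves conditions 1 and 2.

Finally, $T_0/M=K/2$ and $M+1\le N(1+\sigma)^2$. Lemma 3.2 bounds the probability by

$$4|A|N^5(1+\sigma)^4e^{K/2}2^{-K}\le e^{6L-0.19K}\le e^{-10L}.\qquad\square$$

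We obtain Theorem 2.2 by adding up the costs of successive scales.

*Proof.* Put $K_j=4^j\lceil100L\rceil$, and let $m$ be the largest index with $K_m\le N/256$. If $c$ is small enough, then $\frac12\ln(N/L)\le m<N$. Let $\theta_j$ be the first step that creates an individual within distance $K_j$ of $B$. We have $T_A\ge\theta_0\ge\dots\ge\theta_m$.

Let $F$ be the event that, for some $j<m$, we have $\theta_{j+1}\le mT_0$ and $d(X_{\theta_{j+1}},B)\le2K_j$. Up to and including step $\theta_{j+1}$, all available parents are at distance more than $4K_j$ from $B$. By Lemma 4.1 and Markov's inequality, each such step lands within distance $2K_j$ with probability at most $|B|2^{-2K_j}$. Strengths above $N/2$ are covered because $B$ is closed under complementation. Hence

$$\mathbb P(F)\le m^2T_0|B|\,2^{-200L}\le e^{4L}2^{-200L}\le e^{-10L}.$$

Suppose that $T_A\le mT_0$ and that $F$ fails. Then some $j<m$ satisfies $\theta_j-\theta_{j+1}\le T_0$, while all individuals created up to step $\theta_{j+1}$ are at distance more than $2K_j$ from $B$.

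Given the full history at the end of step $\theta_{j+1}$, the rest of the run is a method with a fixed initial population. Lemma 4.2 therefore bounds the probability of this event by $e^{-10L}$ for each $j$. We conclude that

$$\mathbb P(T_A\le mT_0)\le(m+1)e^{-10L}\le e^{-L},$$

where $mT_0\ge2^{-13}\sigma^2N\ln(N/L)$. □

## 5 PROOF OF THEOREM 2.3

**Claim:** Equation 4 holds for $1\le\sigma\le e^{\sqrt N}$ and $100\ln(N(1+\sigma))\le I\le N\ln2$, and its order is attained on OneMax with Gaussian noise.

We give two methods for OneMax with additive $\mathcal N(0,\sigma^2)$ noise. The first uses large mutations to make fitness differences visible, an idea familiar from evolution strategies [2]. The second uses Wald's sequential test [13] with unequal error probabilities.

**Lemma 5.1.** *For $2\sqrt N\le z\le N/32$, some method reaches $|x|\ge N/2+z$ in $O(z^2/N+\sigma^2z^4/N^3)$ expected evaluations.*

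*Proof.* Set

$$p=\frac N{1024z^2},\qquad m=\left\lceil\frac{32\sigma^2}{Np}\right\rceil,\qquad G=\lceil1/p\rceil,$$

so that $1/N\le p<1/2$. Start from a uniform string. In each generation, create two offspring by standard bit mutation of rate $p$ and evaluate each $m$ times. Replace the parent by the offspring with the larger empirical mean. Restart after $G$ generations. One run costs $1+2mG=O(z^2/N+\sigma^2z^4/N^3)$ evaluations.

Let $V,V_1,V_2$ be the fitness values of the parent and its offspring, minus $N/2$. Given the parent, $V_1$ and $V_2$ have mean $(1-2p)V$ and variance $v/2$, where $v=2Np(1-p)\ge Np\ge1$.

The difference $D=V_1-V_2$ is a sum of $N$ independent symmetric variables in $\{-1,0,1\}$, and its law does not depend on the parent. We have $\mathbb ED^2=v$ and $\mathbb ED^4\le v+3v^2\le4v^2$. By Hölder's inequality, $\mathbb E|D|\ge\sqrt v/2$.

The observed difference is $D+\xi$, where $\xi$ is an independent centered Gaussian of variance $2\sigma^2/m\le v/16$. The selected offspring has the value

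$$V'=\tfrac12(V_1+V_2)+\tfrac12D\operatorname{sgn}(D+\xi).$$

Its conditional mean is $(1-2p)V+g$, with the constant

$$\begin{aligned}
g&=\tfrac12\mathbb E[D\operatorname{sgn}(D+\xi)]\ge\tfrac12\left(\mathbb E|D+\xi|-\mathbb E|\xi|\right)\\
&\ge\tfrac12\left(\mathbb E|D|-\mathbb E|\xi|\right)&&\text{(Jensen's inequality)}\\
&\ge\sqrt v/8\ge4pz.
\end{aligned}$$

Its conditional variance is at most $v$, because $V'$ is one of $V_1,V_2$.

After $G$ generations, the parent's value therefore has mean

$$\frac g{2p}\left(1-(1-2p)^G\right)\ge1.7z$$

and variance at most $N/4+v/(4p(1-p))=3N/4$. By Chebyshev's inequality, a run fails with probability at most $0.75N/(0.7z)^2<1/2$. The expected number of runs is at most 2. □

**Lemma 5.2.** *Let $\sigma\ge1$, let $0\le K\le N/2$ be an integer, and put $\beta=\ln(4N/(K+1))$. Some method reaches $|x|\ge N-K$ in $O(\sigma^2N\beta)$ expected evaluations.*

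*Proof.* Start from a uniform string. In each generation, flip one bit of the parent, which changes its fitness by $\Delta\in\{-1,1\}$. Evaluate offspring and parent in pairs, and let $\Sigma_n$ be the sum of the first $n$ observed differences. Accept the offspring as soon as $\Sigma_n\ge\beta\sigma^2$, and reject it as soon as $\Sigma_n\le-\sigma^2$.

The process $\exp(-\Delta\Sigma_n/\sigma^2)$ is a positive martingale of mean 1. Thus a worse offspring is accepted with probability at most $e^{-\beta}$, and a better one is rejected with probability at most $e^{-1}$.

By the Gaussian tail bound, the test lasts more than $n$ pairs with probability at most $e^{-n/(16\sigma^2)}$. This holds for $n\ge2\sigma^2$ if $\Delta=-1$, and for $n\ge2\beta\sigma^2$ if $\Delta=1$. The expected costs in these two cases are therefore $O(\sigma^2)$ and $O(\beta\sigma^2)$.

Let $u_j$ be the parent's number of zeros after $j$ generations, and let $G$ be the first $j$ with $u_j\le K$. Before $G$, the expected decrease of $u_j$ is at least

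$$(1-e^{-1})\frac{u_j}N-\frac{K+1}{4N}\ge\frac{u_j}{3N}.$$

Hence $\mathbb E[u_j\mathbf 1(G>j)]\le N(1-1/(3N))^j$. Dividing by $N$ and summing over $j$ shows that at most $3N$ better offspring are tested in expectation. The same bound gives

$$\mathbb P(G>j)\le\min\left\{1,\frac N{K+1}e^{-j/(3N)}\right\},$$

so $\mathbb EG=O(N\beta)$. Each kind of offspring thus costs $O(\sigma^2N\beta)$ in total. □

We can now match the lower and upper bounds.

*Proof.* We may assume that $N$ is large, since for bounded $N$ both sides of Equation 4 lie between positive constants. Put $\ell=N\ln2-I$ and $\Lambda=\ln(eN/(1+\ell))\ge1$.

*Lower bound.* The assumption on $I$ makes the right side of Equation 2 at most $1/2$. Thus $\mathbb ET_A=\Omega(I+\sigma^2I^2/N)$.

Fix a sufficiently small constant $c'>0$. If $\ell\ge c'N$, then $\Lambda=O(1)$ and this bound suffices. Otherwise, $L\le\ell+2\sqrt N\le cN$. Considering $\ell\ge\sqrt N$ and $\ell<\sqrt N$ separately shows that $\ln(N/L)=\Omega(\Lambda)$. Theorem 2.2 then gives $\mathbb ET_A=\Omega(\sigma^2N\Lambda)$, which suffices because $I\le N$.

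*Upper bound for $I\le N/512$.* Take $z=\sqrt{NI/2}$, which lies in $[2\sqrt N,N/32]$. By Hoeffding's bound, the target $\{|x|\ge N/2+z\}$ has density at most $e^{-I}$. Lemma 5.1 reaches it in $O(I+\sigma^2I^2/N)$ expected evaluations.

*Upper bound for $I>N/512$.* Take $K=\lfloor\ell^2/(4N)\rfloor$ and $A=\{|x|\ge N-K\}$. If $K=0$, then $|A|=1$. Otherwise,

$$\ln|A|\le K\ln(eN/K)\le2\sqrt{NK}\le\ell.$$

In both cases $\pi(A)\le e^{-I}$. Since $K+1\ge(1+\ell)^2/(16N)$, we have $\beta=O(\Lambda)$. Lemma 5.2 reaches $A$ in $O(\sigma^2N\Lambda)=O(\sigma^2I^2\Lambda/N)$ expected evaluations. □
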